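\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\sh}{\mathit{sh}}
\newcommand{\rk}{\mathit{rk}}
\newcommand{\Dom}{\mathit{Dom}}

\begin{document}

\title{Loop Unification Is Undecidable\\ with One Variable Class per Side}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Loop unification asks whether all members of a recursively defined sequence of first-order unification problems are unifiable. Cerna gave a sufficient condition for semiloops, where only one side is recursive, under the assumption that each side uses one class of indexed variables. He left open the extensions to full loops and to more classes. We prove that loop unification is undecidable with one class per side, so no decidable condition can be necessary and sufficient for such loops. This holds over a single binary symbol, with a fixed left term and with four occurrences of the recursion variable on the right. The number of classes is optimal: with recursion on both sides, the problem is decidable when one side uses no class. For semiloops we give a necessary and sufficient condition, and a decision procedure, for any number of classes, provided that the recursive term meets a syntactic restriction which we call being \emph{staggered}.
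\end{abstract}

\section{Introduction}
An inductive proof can be analyzed as an infinite sequence of first-order proofs~\cite{primes}. When the analysis uses resolution, a single inference stands for infinitely many unification problems, all of which must be solvable~\cite{refutations}. Cerna~\cite{cerna} isolated a basic form of this question, \emph{loop unification}. Two terms are repeatedly substituted into themselves, the indices of their variables are shifted at every step, and one asks whether every resulting pair is unifiable.

The results of~\cite{cerna} concern \emph{semiloops}, in which one of the terms stays fixed, and assume one class of indexed variables on each side. The main theorem there gives a sufficient condition for unifiability: a repetition among the residual problems of a long enough initial segment. The necessity of that condition is conjectured, and both additional classes and full loops are left to future work.

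A later paper~\cite{schematic} presents a terminating and sound procedure for a family of problems that includes all loops. Its completeness is stated under a hypothesis called $\infty$-stability and conjectured in general. Among related formalisms, unification is decidable for primal grammars~\cite{primal}, which restrict the use of variables, and undecidable for term schemata that express primitive recursion~\cite{herbrand}. Closest to our lower bound is the theorem of Devienne, Leb\`egue and Routier~\cite{horn} that termination of one binary Horn clause is undecidable.

In this paper we show that loop unification is undecidable under the same restriction on classes as in~\cite{cerna} (Theorem~\ref{thm:main}). The left term can be fixed as
\[ h(x_2,h(h(x_0,\hat a),x_3)), \]
and the right term uses only $h$, one class, and four occurrences of its recursion variable. We reduce from~\cite{horn}. The obstacle is that a Horn clause receives many fresh variables at each step, while each side of our loop receives only one. We arrange for the left term to run through the right term along two alternating routes. This binds every second variable of the right term to a later part of that term and leaves the others free for the computation. With recursion on both sides, the number of classes cannot be lowered (Corollary~\ref{cor:classes}).

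Before that, we show what can be achieved when only one side is recursive. For \emph{staggered} semiloops (Definition~\ref{def:staggered}), which may use any number of classes, we give a necessary and sufficient condition for unifiability and deduce decidability (Theorem~\ref{thm:semi}). Both terms of our undecidable loops are staggered, so each would give a decidable problem against a fixed term.

\section{Preliminaries}
We follow~\cite{unif} for terms, positions and substitutions. The number of positions of $u$ is $|u|$. A \emph{variable class} is a sequence $x_0,x_1,\ldots$ of distinct variables, and different classes are disjoint. Their members are called \emph{ordinary}, as opposed to the \emph{recursion variables} $\hat a,\hat b$. The operator $\sh$ adds one to the index of every indexed variable.

A \emph{system} is a finite set of equations. We write $T\models T'$ if every unifier of $T$ unifies $T'$. A variable is \emph{bound} in a unifiable system $T$ if a most general unifier (m.g.u.) maps it to a non-variable term. It is then bound in every unifiable system that implies $T$.

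Let $\sigma$ be an idempotent m.g.u.\ of $T$, and let $V$ be a finite set containing the variables of $T$. We say that $\sigma$ \emph{eliminates} the variables in $\Dom(\sigma)$. The \emph{rank} of $T$ over $V$ is $\rk(T)=|V|-|\Dom(\sigma)|$. We use two standard facts~\cite{unif,linear}.
\begin{itemize}
\item[(F1)] Adding equations $T'$ over $V$, with $T\cup T'$ unifiable, lowers the rank by the number of variables eliminated by an idempotent m.g.u.\ of $T'\sigma$. In particular, the rank is unchanged only if $T\models T'$.
\item[(F2)] Consider an equivalence on a subterm-closed set of terms that contains $T$ and is closed under decomposition. It relates each variable bound in $T$ to a non-variable subterm of $T$.
\end{itemize}

We also use two published theorems.
\begin{itemize}
\item[(F3)] The binary reachability relation of a two-dimensional vector addition system with states is semilinear~\cite{vass}, and hence definable in Presburger arithmetic~\cite{presburger}.
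\item[(F4)] It is undecidable whether resolution, with occurs check, of a goal $p(g)$ with a clause $p(l)\leftarrow p(r)$ continues forever~\cite{horn}. That is, it is undecidable whether all systems
\[ \{g=l_1,\ r_1=l_2,\ \ldots,\ r_{K-1}=l_K\} \]
are unifiable, where each $(l_k,r_k)$ is a copy of $(l,r)$ with fresh variables.
\end{itemize}

\section{Loops, Layers, and Unification}
We first recall the problem from~\cite{cerna}.

\begin{definition}
A \emph{loop} $\langle s,t\rangle$ consists of a term $s$ over $\hat a$ and some classes, and a term $t$ over $\hat b$ and other classes. Put
\[ s_0=\hat a,\qquad s_{n+1}=\sh(s_n)\{\hat a\mapsto s\}, \]
and define $t_n$ likewise with $\hat b$. The \emph{$n$-extension} is the equation $s_n=t_n$. In a \emph{semiloop} $\langle s,t\vert$, the term $t$ has no recursion variable and the $n$-extension is $s_n=t$. A loop or semiloop is \emph{loop unifiable} if all its extensions are unifiable.
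\end{definition}

Recursion variables are treated as variables during unification and may occur several times. A term is \emph{recursive} if it has its recursion variable as a proper subterm. A loop is \emph{proper} if both terms are recursive. For semiloops we assume that $s$ is recursive, since otherwise the problem is ordinary unification.

In $s_n$ the indices decrease away from the root. It is more convenient to let them increase, as in~\cite{schematic}. The \emph{leading variable} of a class in $s$ is its member $x_\mu$ of least index occurring in $s$. Let $\Delta$ be the largest difference of two indices from one class in $s$, or $0$ if there is no class. Obtain $\bar s$ from $s$ by replacing each $x_j$ by $x_{\Delta+\mu-j}$. The leading variables thus receive index $\Delta$. For loops, define $\bar t$ in the same way.

Take new variables $a_i,b_i$ for $i\in\Nat$, and write
\[ u^{(i)}=\sh^i(u)\{\hat a\mapsto a_{i+1},\ \hat b\mapsto b_{i+1}\}. \]
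We call $\bar s^{(i)}$ and $\bar t^{(i)}$ the $i$-th \emph{layers}. Let $W_i$ be the equation $a_i=\bar s^{(i)}$, and let $W'_i$ be $b_i=\bar t^{(i)}$. For a semiloop and for a loop, respectively, put
\begin{align*}
E_n&=\{a_0=t\}\cup\{W_i\mid i<n\},\\
E_n&=\{a_0=b_0\}\cup\{W_i,W'_i\mid i<n\}.
\end{align*}

\begin{proposition}
The $n$-extension is unifiable if and only if $E_n$ is.
\end{proposition}
\begin{proof}
The term $s_n$ is obtained by nesting $\sh^{n-1}(s),\ldots,\sh^0(s)$, from the root downward. Renaming $x_j$ to $x_{\Delta+\mu+n-1-j}$ and $\hat a$ to $a_n$ turns it into the result of expanding $a_0$ by $W_0,\ldots,W_{n-1}$. The same applies to $t_n$, whose classes are different.
\end{proof}

If $\hat a$ occurs once in $s$, the \emph{side terms} of $s$ are its maximal subterm occurrences without $\hat a$. They hang off the path from the root to $\hat a$.

\begin{definition}\label{def:staggered}
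A recursive term $s$, and any semiloop $\langle s,t\vert$, is \emph{staggered} if one of the following holds:
\begin{itemize}
\item at most one class occurs in $s$;
\item $\hat a$ occurs once, and the side terms can be listed by non-decreasing depth so that each contains at most one leading variable absent from all earlier ones.
\end{itemize}
\end{definition}

\begin{example}
The term $h(h(x_0,z_1),h(h(z_0,x_0),\hat a))$ has leading variables $x_0$ and $z_0$. It is staggered, although both side terms mix the two classes. Exchanging the side terms gives a term that is not staggered.
\end{example}

\section{A Necessary and Sufficient Condition\\ for Staggered Semiloops}\label{sec:semi}
We first show that the bindings of a loop unifiable staggered semiloop are eventually periodic. We then show how to certify that periodic bindings cause neither a clash nor an occurs check failure.

\subsection{Self-Reproducing Systems}
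In this subsection $\langle s,t\vert$ is staggered and loop unifiable, and $s$ has $k$ classes. Let $V_n$ consist of the variables of $t$, the variables $a_0,\ldots,a_n$, and the variables of index less than $n+\Delta$ in the classes of $s$. Thus $W_n$ brings $k+1$ new variables: $a_{n+1}$ and the leading variables of its layer.

\begin{lemma}\label{lem:rank}
Let $T$ be a system over $V\subseteq V_m$, where $V$ contains all variables of $W_m$ except the new ones. Suppose that $T\cup\{W_m\}$ is unifiable and binds $a_{m+1}$. Then its rank, over $V$ and the new variables, is at most the rank of $T$ over $V$.
\end{lemma}
\begin{proof}
Let $\sigma$ be an idempotent m.g.u.\ of $T$. By (F1), we must show that solving $a_m\sigma=\bar s^{(m)}\sigma$ eliminates at least $k+1$ variables. It eliminates $a_{m+1}$, which settles $k=0$. If $k=1$ and nothing else were eliminated, the leading variable would remain on the right without occurring on the left.

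For $k\geq2$, solve the equation from the root along the path to $a_{m+1}$. At each function symbol on this path, the current left side is not a variable. Otherwise, binding that variable would finish the computation and leave $a_{m+1}$ unbound. So we decompose, and solve the equations for the side terms in the order of Definition~\ref{def:staggered}.

When a leading variable is first met, it occurs on the right of its equation and not on the left. That equation therefore eliminates a variable. There are $k$ different such equations, and the final equation, for $a_{m+1}$, eliminates one more.
\end{proof}

Write $u\sim v$ if $E_n\models u=v$ for some $n$, and let $[u]$ be the equivalence class of $u$, called its \emph{value}. Every finite subset of $\sim$ is unifiable and has all its consequences in $\sim$. Draw an edge from $[f(u_1,\ldots,u_d)]$ to each $[u_i]$. The successors of a value can be read off any of its non-variable members. This graph is acyclic, because a cycle would contradict the unifiability of some $E_n$.

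For the rest of this subsection assume that $a_n$ is bound in $E_n$ for every $n$. This is the infinitely loop unifiable case of~\cite{cerna}. By Lemma~\ref{lem:rank}, $\rk(E_n)\leq\rho$ for all $n$, where $\rho=\rk(E_0)$.

Let $N_n$ consist of $V_n$ and the subterms of $E_n$, and let $U_n$ be the set of their values. Let $O_n\subseteq U_n$ contain the values with no non-variable member in $N_n$. By (F2), $|O_n|\leq\rho$. Every edge leaving $U_n$ starts in $O_n$.

We also need the part of this information that concerns an interval of layers. For $n\leq m$, let $V[n,m]$ consist of $a_n,\ldots,a_m$ and the variables of index $j$ with $n\leq j<m+\Delta$ in the classes of $s$. Let $N[n,m]$ consist of $V[n,m]$ and the subterms of layers $n,\ldots,m-1$. Put
\[ T[n,m]=\{u=v\mid u,v\in N[n,m],\ u\sim v\}, \]
with rank taken over $V[n,m]$.

\begin{definition}
Let $Z_m$ be the set of values on paths from $[a_m]$ to $[a_{m+1}]$, including the endpoints. An index $m\geq n$ is \emph{old for $n$} if $Z_m\cap U_n\neq\emptyset$. An index $m$ is \emph{productive} if $U_{m+1}\neq U_m$.
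\end{definition}

\begin{lemma}\label{lem:local}
If $m\geq n$ is not old for $n$, then $a_{m+1}$ is bound in $T[n,m]\cup\{W_m\}$.
\end{lemma}
\begin{proof}
Write $u\simeq v$ if this system implies $u=v$. Since $N_m\setminus N_n\subseteq N[n,m]$, we have
\begin{equation}\label{eq:local}
u,v\in N_m,\quad [u]=[v]\in Z_m\quad\Longrightarrow\quad u\simeq v.
\end{equation}
Relate $u,v\in N_{m+1}$ if $u\sim v$ and either $[u]\notin Z_m$ or $u\simeq v$. This is an equivalence, and it contains $E_{m+1}$ by~\eqref{eq:local}.

It is also closed under decomposition. Take two related non-variable terms with corresponding arguments whose value is in $Z_m$. If the value of the terms themselves is in $Z_m$, we decompose using $\simeq$. Otherwise their value is not reachable from $[a_m]$. Then neither is a subterm of layer $m$, so both lie in $N_m$, and~\eqref{eq:local} applies to the arguments.

By (F2), $a_{m+1}$ is related to a non-variable term $u$. As $[a_{m+1}]\in Z_m$, we get $a_{m+1}\simeq u$.
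\end{proof}

\begin{lemma}\label{lem:count}
For each $n$:
\begin{itemize}
\item[(a)] at most $\rho$ indices $m$ are old for $n$ and satisfy $[a_{m+1}]\notin U_n$;
\item[(b)] at most $\rho|s|^2$ productive indices $m\geq n$ satisfy $[a_m]\in U_n$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) A path from $Z_m\cap U_n$ to $[a_{m+1}]$ leaves $U_n$, so $Z_m\setminus\{[a_{m+1}]\}$ meets $O_n$. These sets are pairwise disjoint by acyclicity.

(b) Some subterm of layer $m$ has a value outside $U_m$. The path to it from the root of the layer leaves $U_n$. Hence that value is reached from $O_n$ along a suffix of a position of $s$. There are at most $\rho|s|^2$ such values, and different productive indices give different ones.
\end{proof}

The condition of~\cite{cerna} asks for a residual problem to repeat. We ask only that some of its consequences reproduce themselves.

\begin{lemma}\label{lem:cycle}
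There are $n\leq m$ and $P\geq1$ such that the systems
\[ \Phi_j=T[n,m]\cup\{W_m,\ldots,W_{j-1}\}\qquad(j\geq m) \]
satisfy $\Phi_{j+P}\models\sh^P(\Phi_j)$ and have bounded rank over $V[n,j]$.
\end{lemma}
\begin{proof}
Call $A\subseteq\Nat$ \emph{large} if it has positive upper density. We use an elementary form of Poincar\'e recurrence: for large $A$ and any $\ell$, there is $P>\ell$ such that $A\cap(A-P)$ is large. Otherwise the translates of $A$ by multiples of $\ell+1$ would have pairwise intersections of density zero, and a finite union of them would have upper density above one.

The values $[a_i]$ are distinct, so $|U_n|>n$. Also $|U_{n+1}\setminus U_n|\leq|s|$. The productive indices therefore form a large set.

The \emph{$\ell$-type} of $n$ consists of $\sh^{-n}(T[n,n+\ell])$ and the set of $d\leq\ell$ such that $n+d$ is old for $n$. There are finitely many $\ell$-types, and each determines the shorter ones. Put $\ell_0=0$ and choose a large set $A_0$ of productive indices of one $0$-type. Inductively choose $P_i>\ell_i$ and a large set
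\[ A_{i+1}\subseteq A_i\cap(A_i-P_i) \]
of indices of one $\ell_{i+1}$-type, where $\ell_{i+1}=\ell_i+P_i$. The $P_i$ are strictly increasing, and the chosen types extend one another. They thus define a set $\Omega\subseteq\Nat$ and numbers $\rho_d$ such that, for $n\in A_i$ and $d\leq\ell_i$,
\[ d\in\Omega\iff n+d\text{ is old for }n,\quad \rho_d=\rk(T[n,n+d]). \]

We claim that $\Omega$ is finite. By Lemma~\ref{lem:count}(a), at most $\rho$ elements $d\in\Omega$ have $d+1\notin\Omega$. So if $\Omega$ is infinite, it is cofinite. Choose more than $\rho+\rho|s|^2$ indices $i$ with $P_i-1\in\Omega$, and take $n\in A_{i'}$ with $i'$ larger than all of them. Each $n+P_i$ lies in $A_i$ and so is productive. By Lemma~\ref{lem:count}(a), all but $\rho$ of them satisfy $[a_{n+P_i}]\in U_n$. This contradicts Lemma~\ref{lem:count}(b).

If $j$ is not old for $n$, then (F1) and Lemmas~\ref{lem:rank} and~\ref{lem:local} give
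\[ \rk(T[n,j+1])\leq\rk(T[n,j]\cup\{W_j\})\leq\rk(T[n,j]). \]
Hence $\rho_d$ is eventually constant. Choose $i$ so that $\ell_i$ exceeds all elements of $\Omega$ and $\rho_d$ is constant for $d\geq\ell_i$. Take $n\in A_{i+1}$, $m=n+\ell_i$ and $P=P_i$. For $m\leq j<m+P$ both inequalities are equalities. By (F1) and induction, $\Phi_j$ is equivalent to $T[n,j]$ for $m\leq j\leq m+P$. Since $n$ and $n+P$ have the same $\ell_i$-type,
\[ \Phi_{m+P}\models T[n+P,m+P]=\sh^P(\Phi_m). \]
It follows that $\Phi_{j+P}\models\sh^P(\Phi_j)$ for all $j\geq m$.

By Lemma~\ref{lem:local}, $\Phi_{j+1}$ binds $a_{j+1}$ for $m\leq j<m+P$. By shifting, it does so for all $j\geq m$. Lemma~\ref{lem:rank} now bounds the ranks.
\end{proof}

\begin{example}\label{ex:repeat}
The semiloop $\langle h(h(x_1,x_1),\hat a),h(y_1,y_1)\vert$ from~\cite{cerna} has layers $h(h(x_i,x_i),a_{i+1})$, and $E_1$ implies $a_1=h(x_0,x_0)$. Together with $W_1$, this gives $x_0=h(x_1,x_1)$ and $a_2=x_0$. The equation thus reproduces itself as $a_2=h(x_1,x_1)$.
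\end{example}

\subsection{The Condition}
Now let $\langle s,t\vert$ be any semiloop. A \emph{node} is a non-variable position of $t$, a pair $(q,i)$ with $q$ a non-variable position of $\bar s$ and $i\in\Nat$, or the symbol $\bot$. A node other than $\bot$ has a \emph{term}, namely the corresponding subterm of $t$ or of layer $i$, and is labeled by the head of that term. The label of $\bot$ is a new constant.

\begin{definition}
A \emph{periodic binding} is a map $\eta$ from the ordinary variables of the systems $E_n$ to nodes with the following property. There are $P\geq1$ and $j_0\geq\Delta$ such that, for each class $x$ of $s$ and each $j$ with $j_0\leq j<j_0+P$, the sequence $(\eta(x_{j+dP}))_{d\in\Nat}$ is constant or has the form $((q,i+dP))_{d\in\Nat}$.
\end{definition}

Such a map has a finite description. Extend it by $\eta(a_i)=(\epsilon,i)$ and define a graph $G_\eta$ on the nodes. The $e$-th child of a node is the node at its $e$-th argument, or $\eta(z)$ if that argument is a variable $z$. We write $w\cdot u$ for the node reached from $w$ along a word $u$ of argument numbers. The two \emph{roots} are $(\epsilon,0)$ and the root of $t$, the latter being $\eta(t)$ if $t$ is a variable.

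A relation on nodes is \emph{compatible} if related nodes have equal labels and related corresponding children. A \emph{solution} of $G_\eta$ is a compatible equivalence that relates the roots and has an acyclic quotient.

\begin{lemma}\label{lem:graph}
If some $G_\eta$ has a solution, then $\langle s,t\vert$ is loop unifiable. The converse holds if $s$ is staggered.
\end{lemma}
\begin{proof}
Fix a solution and a number $n$. Finitely many equivalence classes contain a node of $t$ or of a layer below $n$. Assign a fixed variable to all other classes. By acyclicity, we can then assign to each of these finitely many classes its label applied to the terms assigned to its children. Map each variable $z$ to the term assigned to the class of $\eta(z)$. By induction on subterms, this unifies $E_n$.

Conversely, suppose that the semiloop is staggered and loop unifiable. For each ordinary $z$, let $\eta(z)$ be any node whose term has value $[z]$, or $\bot$ if there is none. Relating nodes whose terms have the same value, and $\bot$ to itself, gives a solution. We must show that $\eta$ can be chosen periodic.

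Suppose first that $a_m$ is not bound in $E_m$ for some $m$. Then $W_m$ eliminates just the variable to which $a_m$ is mapped, and each later $W_i$ eliminates just $a_i$. No ordinary variable outside $V_m$ is ever bound, so all of these are sent to $\bot$.

Otherwise apply Lemma~\ref{lem:cycle}. The consequences of the systems $\Phi_j$ lie in $\sim$ and are closed under $\sh^P$. Fix a class and a residue modulo $P$. If a variable $x_j$ of that class and residue is bound in one of these systems, then by (F2) it is equated with the term of some $(q,i)$. By shifting, we can take $\eta(x_{j+dP})=(q,i+dP)$ for all $d$.

If no such variable is bound, the bound on the ranks forces a consequence $x_j=x_{j+eP}$ with $e\geq1$. By shifting, the values $[x_{j+dP}]$ have period $e$ in $d$, and we choose equal nodes for equal values. Replacing $P$ by a common multiple of all these periods makes $\eta$ periodic.
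\end{proof}

It remains to describe solutions finitely. Give $(q,i)$ the \emph{state} $(q,i\bmod P)$ and the \emph{level} $\lfloor i/P\rfloor$. Each of the finitely many other nodes gets its own state and level $0$. We can now speak of Presburger relations on nodes.

From $\eta$ one computes a number $K$ such that, for each state, each child map on levels at least $K$ is either constant or a \emph{translation} $(\alpha,\lambda)\mapsto(\alpha',\lambda+\delta)$. We take $K$ larger than the levels of the constant targets. Nodes of level less than $K$ are \emph{low}. A state is \emph{ascending} if it lies on a closed walk of translations with positive total displacement. This is a decidable property of a finite weighted graph.

\begin{definition}\label{def:cert}
A \emph{certificate} consists of a periodic binding $\eta$, Presburger relations $\prec$ and $\mathcal R$ on nodes, and a number $C$, such that:
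\begin{enumerate}
\item $\prec$ is a strict partial order containing the edges of $G_\eta$;
\item $\mathcal R$ is reflexive, symmetric and compatible, and relates the roots;
\item from a node with ascending state and level at least $C$, at most $C$ nodes can be reached within $C$ steps of $\mathcal R$.
\end{enumerate}
\end{definition}

These conditions are Presburger sentences, so they can be checked. Let $\approx$ be the transitive closure of $\mathcal R$. Condition~3 says exactly that the $\approx$-classes of the nodes in question have at most $C$ elements.

\begin{lemma}\label{lem:cert}
$G_\eta$ has a solution if and only if $\eta$ extends to a certificate.
\end{lemma}
\begin{proof}
Given a certificate, $\approx$ is compatible and relates the roots. Suppose that its quotient has a cycle. Then $w\cdot u\approx w$ for some node $w$ and nonempty word $u$, so all $w\cdot u^j$ lie in one class. By condition~1, the infinite path through them repeats no node. Its levels thus tend to infinity, and eventually it uses only translations. Infinitely many $w\cdot u^j$ share a state, which is therefore ascending. This contradicts condition~3.

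Conversely, suppose that there is a solution. Then $G_\eta$ is acyclic. We first show that the relation taking $(w,w')$ to all pairs $(w\cdot u,w'\cdot u)$ is Presburger. The simultaneous steps that involve no low node form a two-dimensional vector addition system with states, whose counters are the two levels minus $K$. By acyclicity, each of the two paths visits each low node at most once, so the number of other steps is bounded. The relation is thus a bounded composition of single steps and of a relation covered by (F3).

In particular, reachability by a nonempty path is Presburger, and we take it as $\prec$. Let $\mathcal R$ be the reflexive symmetric closure of the set of pairs reachable simultaneously from the roots. It is contained in the given solution. Conditions~1 and~2 follow, and the quotient by $\approx$ is acyclic.

For condition~3, fix an ascending state $\alpha$, with a closed walk of word $u$ and displacement $p>0$. Let $f$ be the partial map $w\mapsto w\cdot u$. There is $K'$ such that, on levels at least $K'$, the restriction of $f$ to each state is undefined, constant or a translation, and $f(\alpha,\lambda)=(\alpha,\lambda+p)$. Let $F$ be the finite set consisting of the nodes of level less than $K'$ and these constant targets.

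Fix $\lambda_0$ with $K'\leq\lambda_0<K'+p$, and let $\gamma_j$ be the $\approx$-class of $(\alpha,\lambda_0+jp)$. These classes are distinct, and $f$ maps all of $\gamma_j$ into $\gamma_{j+1}$. So for all large $j$, the iterates of any $w=(\beta,\lambda)\in\gamma_j$ avoid $F$ and are computed by translations.

The states of these iterates enter a cycle after $d$ steps. Let the cycle have length $e$ and displacement $\omega$. The numbers $d,e,\omega$ depend only on $\beta$, and $\omega>0$ because the iterates are distinct and have nonnegative levels. If $w'=(\beta,\lambda+i\omega)$ with $i\geq1$ were also in $\gamma_j$, then $f^d(w')=f^{d+ie}(w)$ would give $\gamma_{j+d}=\gamma_{j+d+ie}$. Hence $\gamma_j$ has at most $\omega$ nodes of state $\beta$. There are finitely many choices of $\alpha,\lambda_0,\beta$, so a suitable $C$ exists.
\end{proof}

\begin{theorem}\label{thm:semi}
A staggered semiloop, with any number of variable classes, is loop unifiable if and only if it has a certificate. Loop unifiability of staggered semiloops is decidable.
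\end{theorem}
\begin{proof}
The equivalence follows from Lemmas~\ref{lem:graph} and~\ref{lem:cert}. Search in parallel for a certificate and for a non-unifiable extension. Exactly one search succeeds.
\end{proof}

\section{Undecidability of Loop Unification}
In the previous section, unification could continue into all layers only with a bounded number of free variables. We now construct loops in which the two sides keep each other going and still leave variables to spare. First we restrict the signature in (F4).

\begin{lemma}\label{lem:signature}
(F4) holds for terms $g,l,r$ built from variables and one binary symbol $h$.
\end{lemma}
\begin{proof}
Take a new variable $w$, and assign to the function symbols $f$ distinct terms $\tau_f$ built from $h$ and $w$. No two of these are unifiable. Put $z^*=z$ for variables, and
\[ f(u_1,\ldots,u_d)^*=h(\tau_f,h(u_1^*,\cdots h(u_d^*,w)\cdots)), \]
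which is $h(\tau_f,w)$ for $d=0$. This encoding commutes with substitution and preserves decomposition, failure by clash and failure by occurs check. So a system is unifiable exactly when its encoding is. Replace $g,l,r$ by $h(w,g^*),h(w,l^*),h(w,r^*)$. The new systems identify all copies of $w$ and then reduce to the encodings of the old ones.
\end{proof}

\subsection{The Construction}
The left term is $s=h(x_2,h(h(x_0,\hat a),x_3))$. Its layer equations are
\[ W_i:\quad a_i=h(x_{i+1},h(h(x_{i+3},a_{i+1}),x_i)). \]
Introduce the abbreviations
\[ B(u,v,w;z)=h(u,h(v,h(z,w))),\quad c_i=h(x_{i+2},a_i). \]
Then $W_i$ reads $a_i=h(x_{i+1},h(c_{i+1},x_i))$ and implies
\begin{equation}\label{eq:block}
c_i=B(x_{i+2},x_{i+1},x_i;c_{i+1}).
\end{equation}
The left side is therefore a chain of blocks, in which each variable moves through the three slots in turn.

Let $g,l,r$ be as in Lemma~\ref{lem:signature}. Choose an even $P\geq10$ large enough to rename their variables into $y_8,y_{10},\ldots,y_{P-2}$. Define
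\begin{align*}
H(u)&=h(y_2,h(y_4,h(u,h(y_6,y_6)))),\\
Q&=h(l,h(y_{P-1},H(r))),
\end{align*}
put $Q'=\sh(Q)$ and $Q''=\sh^2(Q)$, and define
\begin{align*}
I&=B(Q',H(g),y_0;\,B(Q',Q',y_{P-1};\,y_0)),\\
L&=B(\sh(I),Q',Q';\,\hat b),\\
D&=B(y_0,L,I;\,B(Q'',y_0,L;\,h(Q'',h(Q'',\hat b)))),\\
R&=h(I,h(D,Q)),\\
\bar t&=h(L,R)=B(L,I,Q;D).
\end{align*}
The term $t$ is obtained from $\bar t$ by replacing $y_j$ with $y_{\Delta'-j}$, where $\Delta'$ is the largest index in $\bar t$. It has one class and four occurrences of $\hat b$. Note that $y_0$ does not occur in $L$.

The chain~\eqref{eq:block} enters $I$ only in layer $0$. Afterwards it runs through $L$ in the even layers and through $R$ in the odd layers. The next two lemmas make this precise.

\begin{lemma}\label{lem:start}
A unifier of $W_0,W_1,W_2,W'_0$ unifies $a_0=b_0$ if and only if it unifies
\begin{equation}\label{eq:startx}
\begin{gathered}
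x_0=h(D,Q)^{(0)},\quad x_1=L^{(0)},\\
x_2=y_{P-1},\quad x_3=x_4=Q^{(1)},
\end{gathered}
\end{equation}
and
\begin{equation}\label{eq:starty}
y_0=L^{(0)},\quad y_{P-1}=H(g),\quad c_3=L^{(0)}.
\end{equation}
\end{lemma}
\begin{proof}
The equation $a_0=b_0$ becomes
\[ h(x_1,h(c_1,x_0))=h(L,h(I,h(D,Q)))^{(0)}. \]
This gives the equations for $x_0,x_1$ and $c_1=I$. By~\eqref{eq:block}, $c_1=B(x_3,x_2,x_1;B(x_4,x_3,x_2;c_3))$. So $c_1=I$ decomposes into $x_3=x_4=Q^{(1)}$, $x_2=H(g)$, $x_2=y_{P-1}$, $x_1=y_0$ and $c_3=y_0$. Together these equations are equivalent to~\eqref{eq:startx} and~\eqref{eq:starty}.
\end{proof}

\begin{lemma}\label{lem:step}
Let $m\geq1$. A unifier of $W_j,\ldots,W_{j+4}$, $W'_m$ and $W'_{m+1}$ unifies $c_j=L^{(m-1)}$ if and only if it unifies
\begin{equation}\label{eq:stepx}
\begin{gathered}
x_j=x_{j+1}=Q^{(m)},\quad x_{j+2}=I^{(m)},\\
x_{j+3}=L^{(m)},\quad x_{j+4}=y_m,\\
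x_{j+5}=x_{j+6}=Q^{(m+2)},
\end{gathered}
\end{equation}
and
\begin{equation}\label{eq:stepy}
y_m=R^{(m+1)},\quad c_{j+5}=L^{(m+1)}.
\end{equation}
\end{lemma}
\begin{proof}
Expand $b_m$ and $b_{m+1}$ along the last arguments of the blocks of $L^{(m-1)}$. The result is a chain of five blocks ending in $L^{(m+1)}$. By~\eqref{eq:block}, $c_j$ is a chain of five blocks ending in $c_{j+5}$. Their slots are as follows:
\[
\begin{array}{lll|lll}
x_{j+2}&x_{j+1}&x_j&I^{(m)}&Q^{(m)}&Q^{(m)}\\
x_{j+3}&x_{j+2}&x_{j+1}&L^{(m)}&I^{(m)}&Q^{(m)}\\
x_{j+4}&x_{j+3}&x_{j+2}&y_m&L^{(m)}&I^{(m)}\\
x_{j+5}&x_{j+4}&x_{j+3}&Q^{(m+2)}&y_m&L^{(m)}\\
x_{j+6}&x_{j+5}&x_{j+4}&Q^{(m+2)}&Q^{(m+2)}&R^{(m+1)}
\end{array}
\]
Comparing corresponding entries gives the claim.
\end{proof}

Thus every odd $y_m$ is bound to $R^{(m+1)}$. In an even layer, $y_{P-1}$ therefore points $P$ layers ahead, past the even variables in between. These pointers carry the computation, which is started by the equation $y_{P-1}=H(g)$. As in Example~\ref{ex:repeat}, a repeated variable, here $y_6$, makes that equation reproduce itself.

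Put $u_0=g$ and $H_0=H(g)$. For $k\geq1$ put $u_k=r^{(kP)}$ and $H_k=H(r)^{(kP)}$. Up to renaming, the systems in (F4) are
\[ \Gamma_K=\{u_k=l^{((k+1)P)}\mid k<K\}. \]

\begin{lemma}\label{lem:clause}
Let $m=(k+1)P$. The equation $R^{(m)}=H_k$ is equivalent to
\begin{equation}\label{eq:aux}
y_{kP+2}=I^{(m)},\ \ y_{kP+4}=D^{(m)},\ \ y_{kP+6}=H_{k+1},
\end{equation}
together with $u_k=l^{(m)}$ and $y_{m+P-1}=H_{k+1}$.
\end{lemma}
\begin{proof}
Decompose the two terms
\begin{align*}
R^{(m)}&=h(I^{(m)},h(D^{(m)},h(l^{(m)},h(y_{m+P-1},H_{k+1})))),\\
H_k&=h(y_{kP+2},h(y_{kP+4},h(u_k,h(y_{kP+6},y_{kP+6})))).
\end{align*}
The two occurrences of $y_{kP+6}$ yield $y_{m+P-1}=H_{k+1}$.
\end{proof}

\subsection{The Undecidability Theorem}
\begin{theorem}\label{thm:main}
Let $s=h(x_2,h(h(x_0,\hat a),x_3))$. It is undecidable whether $\langle s,t\rangle$ is loop unifiable, for a given term $t$ built from $h$, one variable class, and four occurrences of $\hat b$.
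\end{theorem}
\begin{proof}
By Lemma~\ref{lem:signature}, it suffices to show that the loop constructed above is loop unifiable exactly when all $\Gamma_K$ are unifiable.

Suppose that all $E_n$ are unifiable. Call an equation \emph{forced} if some $E_n$ implies it. By Lemma~\ref{lem:start}, $c_3=L^{(0)}$ and $y_{P-1}=H_0$ are forced. By Lemma~\ref{lem:step} and induction on $i$, so are
\[ c_{3+5i}=L^{(2i)}\quad\text{and}\quad y_{2i+1}=R^{(2i+2)}. \]
Since $P$ is even, $y_{(k+1)P-1}=R^{((k+1)P)}$ is forced for every $k$. By Lemma~\ref{lem:clause} and induction on $k$, so are $y_{(k+1)P-1}=H_k$ and $u_k=l^{((k+1)P)}$. Each $\Gamma_K$ is thus implied by some $E_n$ and is unifiable.

Conversely, let $K\geq1$, and let $\theta$ be an idempotent m.g.u.\ of $\Gamma_K$. It involves only \emph{data variables}, those $y_j$ with $j\bmod P\in\{8,10,\ldots,P-2\}$. Put $M=KP$. We extend $\theta$ to a unifier of $E_M$, which suffices because $K$ is arbitrary.

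We begin with the right side. Keep the values that $\theta$ gives to the data variables, and map $y_{M+P-1}$ to $H_K\theta$. Leave $b_{M+1}$ and all remaining $y_j$ with $j\geq M$ unchanged. Then visit the variables in the order
\[ b_M,\ y_{M-1},\ b_{M-1},\ \ldots,\ y_0,\ b_0 \]
and assign values by the following equations:
\begin{itemize}
\item $b_m=\bar t^{(m)}$;
\item $y_m=R^{(m+1)}$ for odd $m$, and $y_0=L^{(0)}$;
\item the equations~\eqref{eq:aux} for $k<K$.
\end{itemize}
Variables not covered by this list keep their values. The left sides are distinct and are not data variables. Each right side contains only variables whose values are already settled; for $y_0$ this is because $y_0$ does not occur in $L$. So all these equations hold.

We have $y_{(k+1)P-1}=H_k$ for $k=K$ by definition. If this holds for $k+1\leq K$, then Lemma~\ref{lem:clause} and $\Gamma_K$ give $R^{((k+1)P)}=H_k$, so it holds for $k$. In particular, $y_{P-1}=H(g)$.

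Now consider the left side, and put $J=3+5M/2$. Assign $x_0,\ldots,x_{J+1}$ by~\eqref{eq:startx} and by~\eqref{eq:stepx} for
\[ (j,m)=(3+5i,\,2i+1),\qquad 0\leq i<M/2. \]
Consecutive groups of equations share two variables and give them the same value. Assign to $x_{J+2}$ and $a_J$ the values of the two arguments of $L^{(M)}$, so that $c_J=L^{(M)}$ holds. Finally, assign $a_{J-1},\ldots,a_0$ by the equations $W_i$.

Lemma~\ref{lem:step}, applied for decreasing $i$, gives $c_{3+5i}=L^{(2i)}$. Thus~\eqref{eq:starty} holds, and Lemma~\ref{lem:start} gives $a_0=b_0$. As $J\geq M$, we have unified $E_M$.
\end{proof}

\begin{corollary}
For the loops of Theorem~\ref{thm:main}, no recursively enumerable condition is necessary and sufficient for loop unifiability. No computable function of $t$ bounds the index of the first non-unifiable extension, when one exists.
\end{corollary}
\begin{proof}
Having a non-unifiable extension is recursively enumerable, so either would give a decision procedure.
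\end{proof}

For proper loops, it remains to consider a side with no class at all.

\begin{proposition}\label{prop:ground}
Loop unifiability is decidable for proper loops $\langle s,t\rangle$ in which $s$ has no ordinary variables. The term $t$ may have any number of classes.
\end{proposition}
\begin{proof}
Form a graph whose vertices are the non-variable subterms of the layers $\bar s^{(i)}$, with equal terms identified. The children of a vertex are its arguments, where $a_i$ is read as $\bar s^{(i)}$.

If all $E_n$ are unifiable, none of them equates two distinct vertices. Indeed, if one vertex contains $a_i$ and the other $a_j$ with $j>i$, the layer equations make the second a proper subterm of the first. Otherwise the two vertices contain at most one variable $a_i$ between them. Unifying them either fails or binds $a_i$ to a ground term, whereas the layer equations give $a_i$ arbitrarily large depth.

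Decomposing from $a_0=b_0$, we see that loop unifiability implies the existence of a \emph{matching}. This is an assignment of vertices to the variables of the right side, with $b_0$ sent to $\bar s^{(0)}$, under which each $\bar t^{(i)}$ matches the vertex of $b_i$. Conversely, a matching gives a unifier of each $E_n$ by unfolding sufficiently many left layers.

A matching is determined layer by layer. It can fail only because symbols differ or because a variable receives two vertices. Such a failure involves only layers $i,\ldots,i+\Delta'$ of the right side for some $i$, where $\Delta'$ is the number $\Delta$ for $t$. Whether it happens depends only on the vertex of $b_i$ up to shift. There are at most $|s|$ vertices up to shift, and the vertex of $b_i$ determines that of $b_{i+1}$ in a way that commutes with shifts. It is therefore enough to match the first $|s|+\Delta'+1$ layers.
\end{proof}

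\begin{corollary}\label{cor:classes}
Over a signature with a binary symbol, consider proper loops with at most $k$ classes on the left and at most $k'$ on the right. Their loop unification problem is decidable if and only if $k=0$ or $k'=0$.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:main} and Proposition~\ref{prop:ground}, exchanging the sides if necessary.
\end{proof}

\section{Conclusion and Future Work}
The two extensions proposed in~\cite{cerna} have different outcomes. Any number of classes can be handled in semiloops whose recursive term is staggered. Recursion on both sides makes the problem undecidable as soon as each side has a class.

Our reduction uses four occurrences of $\hat b$. We do not know whether loops with one class per side are decidable when each recursion variable occurs once. For semiloops, our condition differs from the repetition condition of~\cite{cerna}, and we do not settle whether that particular condition is necessary. Our proof of Theorem~\ref{thm:semi} also gives no explicit bound on the size of a certificate. Such a bound would be the next step toward using the procedure in proof analysis.

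\begin{thebibliography}{99}
\bibitem{primes} M.~Baaz, S.~Hetzl, A.~Leitsch, C.~Richter, and H.~Spohr, ``CERES: An analysis of F\"urstenberg's proof of the infinity of primes,'' \emph{Theor. Comput. Sci.}, vol.~403, 2008.

\bibitem{refutations} D.~M. Cerna, A.~Leitsch, and A.~Lolic, ``Schematic refutations of formula schemata,'' \emph{J. Autom. Reason.}, vol.~65, 2021.

\bibitem{cerna} D.~M. Cerna, ``A special case of schematic syntactic unification,'' in \emph{Proc. SYNASC}, 2021. arXiv:2201.10298.

\bibitem{schematic} D.~M. Cerna, ``Schematic unification,'' arXiv:2306.09152.

\bibitem{primal} M.~Hermann and R.~Galbav\'y, ``Unification of infinite sets of terms schematized by primal grammars,'' \emph{Theor. Comput. Sci.}, vol.~176, 1997.

\bibitem{herbrand} A.~Leitsch and A.~Lolic, ``Herbrand's theorem in refutation schemata,'' arXiv:2402.13905.

\bibitem{horn} P.~Devienne, P.~Leb\`egue, and J.-C. Routier, ``Halting problem of one binary Horn clause is undecidable,'' in \emph{Proc. STACS}, LNCS~665, 1993, pp.~48--57.

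\bibitem{unif} F.~Baader and W.~Snyder, ``Unification theory,'' in \emph{Handbook of Automated Reasoning}. Elsevier and MIT Press, 2001.

\bibitem{linear} M.~S. Paterson and M.~N. Wegman, ``Linear unification,'' \emph{J. Comput. Syst. Sci.}, vol.~16, 1978.

\bibitem{vass} J.~Leroux and G.~Sutre, ``On flatness for 2-dimensional vector addition systems with states,'' in \emph{Proc. CONCUR}, LNCS~3170, 2004.

\bibitem{presburger} S.~Ginsburg and E.~H. Spanier, ``Semigroups, Presburger formulas, and languages,'' \emph{Pacific J. Math.}, vol.~16, 1966.
\end{thebibliography}
\end{document}
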